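\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amssymb,framed}
\newtheorem{rem}{Remark}
\newcommand{\Gap}{\mathtt{Gap}}
\newcommand{\SGap}{\mathtt{SGap}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{On the complexity of the monotone inclusion problem in an arbitrary norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We ask how many evaluations of a monotone operator $T$ and its first $p-1$ derivatives are needed to solve a monotone inclusion on a finite-dimensional compact convex set $C$, when the $(p-1)$th derivative is $L$-Lipschitz in an arbitrary norm. Let $\varrho_k^2$ be the largest mean-square increment of a $k$-step martingale in $C$. First, we extend the Contracting proximal point algorithm to this setting and obtain a last-iterate gap of $O(Lk^{1-p}\varrho_k^{p+1})$ with $O(k)$ oracle calls. Second, for every set, every norm and every $p$, we show that this bound is optimal up to a power of $\ln k$ on the product of $M\ge ck^5$ copies of $C$ with the mean-square norm, even among randomized methods. Third, for a single copy of $C$ and $p=1$, we show that the deterministic complexity lies between the length of a cutting game on $C$ and its square root, up to logarithmic factors in the accuracy and in the number of calls. Finally, Lipschitz monotone inclusions on the unit balls of the finite-dimensional subspaces of a Banach space admit a deterministic dimension-free polynomial rate if and only if the space is superreflexive. Otherwise no deterministic rate is better than $1/\ln^2k$, even for cocoercive operators. All bounds count oracle calls only.
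\end{abstract}

\section{Introduction}
Let $E$ be a finite-dimensional real vector space with an arbitrary norm $\|\cdot\|$, and let $\|\cdot\|_*$ be the dual norm on $E^*$. Let $C\subset E$ be a compact convex set with diameter $D>0$ and normal cone $\mathcal N_C$. We study the problem
\begin{equation}\label{P}
{\rm find}~x\in C~{\rm such~that}~0\in T(x)+\mathcal N_C(x).
\end{equation}
Fix an integer $p\ge1$ and $L>0$. We call $T:E\to E^*$ \emph{admissible} if it is of class $C^{p-1}$ and, for all $x,y\in C$,
\[
\langle T(x)-T(y),x-y\rangle\ge0,\qquad \|\nabla^{p-1}T(x)-\nabla^{p-1}T(y)\|\le L\|x-y\|.
\]
Derivatives carry the induced multilinear norms. Two measures of accuracy are used:
\begin{itemize}
\item $\Gap(x):=\max_{y\in C}\langle T(y),x-y\rangle$;
\item $\SGap(x):=\max_{y\in C}\langle T(x),x-y\rangle$.
\end{itemize}
Monotonicity gives $0\le\Gap(x)\le\SGap(x)$ on $C$.

An oracle call at $x\in C$ returns $T(x),\dots,\nabla^{p-1}T(x)$. A method with $k$ calls chooses queries $x_1,\dots,x_k\in C$ and an output $x_{k+1}\in C$, each as a function of the earlier answers. It knows $C$, the norm, $L$, $p$ and $k$, and its other computations are free. Let $\mathcal E_k(C)$ be the infimum, over deterministic methods, of the worst value of $\Gap(x_{k+1})$ for admissible $T$. Define $\mathcal E_k^{\rm ran}(C)\le\mathcal E_k(C)$ in the same way for randomized methods and the expected gap.

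We want to know which property of the pair $(C,\|\cdot\|)$ determines these errors. The main quantity is
\begin{equation}\label{rho}
\varrho_k^2(C):=\sup\ \frac1k\,\EE\sum_{t=1}^k\|u_t-u_{t-1}\|^2,
\end{equation}
where $u_0,\dots,u_k$ ranges over the $C$-valued martingales on finite probability spaces, and $u_0$ may be random. Adding idle steps shows that $k\varrho_k^2$ is nondecreasing. A single step from the midpoint of a diameter shows that $D^2/(4k)\le\varrho_k^2\le D^2$.

Throughout, $c,c'$ are positive absolute constants, and $c_p,c_p',a_p$ are positive constants depending only on $p$. We can always take $a_1=2$.

\subsection{Prior works}
Doikov and Nesterov \cite{DN20} accelerated the proximal point algorithm (PPA) for convex minimization by contracting the objective. Zhang, Li and Xia \cite{ZLX} carried this idea to monotone inclusions in Hilbert space. They apply it to a Yosida regularization, which is cocoercive. The exact step of their Contracting PPA for such an operator $T$ reads
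\begin{equation}\label{CPPA}
x_{i+1}=\frac{A_ix_i+(A_{i+1}-A_i)v_{i+1}}{A_{i+1}},\qquad A_{i+1}T(x_{i+1})+v_{i+1}=s_0,
\end{equation}
and the last iterate has gap $O(1/A_i)$. The weights $A_i$ may grow arbitrarily fast, but the implicit step then becomes harder. This leaves the question of which rates survive when that step is paid for. The same paper proposes multi-block problems as a future application.

In the Euclidean norm the question was settled in 2026: the optimal rate is $k^{-(3p-1)/2}$ \cite{JY,ZW,ZC}. In other norms, mirror-prox \cite{Nem04} gives $O(1/k)$ for $p=1$ when a strongly convex prox function is available. Its higher-order versions give $O(k^{-(p+1)/2})$ \cite{ABJS}; see \cite{VB} for $\ell_q$ norms. On the $\ell_1$ ball with Euclidean smoothness, Loginov et al.\ \cite{Log} obtained the rate $k^{-2}$ up to logarithms for $p=1$, with a matching exponent in the lower bound.

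The lower bounds we know are each tied to a specific family of sets and norms. The same holds for smooth convex minimization, where the bounds of Guzm\'an and Nemirovski \cite{GN} come from coordinate directions in $\ell_q$ and from sections of $\ell_q$ balls. For online linear optimization, in contrast, the optimal regret in a general geometry is described by martingales \cite{SST}. An online adversary may change the loss in every round, whereas an oracle must answer for one fixed smooth operator. Online lower bounds therefore do not apply directly to \eqref{P}. Table \ref{tab} compares the known rates with ours.

\begin{table}
\caption{Gap after $k$ oracle calls, with constants and logarithms omitted}\label{tab}
\begin{center}\footnotesize
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}\hline
Geometry & Upper bound & Lower bound\\\hline
Euclidean \cite{JY,ZW,ZC} & $k^{-(3p-1)/2}$ & $k^{-(3p-1)/2}$\\
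Strongly convex prox function \cite{Nem04,ABJS} & $k^{-(p+1)/2}$ & --\\
$\ell_1$ ball, Euclidean norm, $p=1$ \cite{Log} & $k^{-2}$ & $k^{-2}$\\\hline
Any $C$, any norm {\bf (this paper)} & $k^{1-p}\varrho_k^{p+1}$ & see Theorem \ref{thm3}\\
$C^M$, $M\ge ck^5$, any $C$ {\bf (this paper)} & $k^{1-p}\varrho_k^{p+1}$ & $k^{1-p}\varrho_k^{p+1}$\\
Non-superreflexive spaces {\bf (this paper)} & $k^{1-p}$ & $k^{1-p}$\\\hline
\end{tabular}
\end{center}
\end{table}

\subsection{Contributions}
\begin{itemize}
\item In Section 2 we build a prox function from \eqref{rho} and use it in \eqref{CPPA}. The resulting {\bf Martingale Contracting PPA} makes at most $4k$ oracle calls, and its last iterate satisfies $\SGap\le c_pLk^{1-p}\varrho_k^{p+1}$. This holds for every set and every norm (Theorem \ref{thm1}).

\item In Sections 3 and 4 we prove our main result. For every $C$, every norm and $M\ge ck^5$ blocks, both $\mathcal E_k(C^M)$ and $\mathcal E^{\rm ran}_k(C^M)$ are of order
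\[
L\,k^{1-p}\,\varrho_k(C)^{p+1},
\]
up to a factor $(\ln k)^{a_p}$ (Theorem \ref{thm2}). The proof turns an arbitrary martingale into a smooth monotone operator.

\item In Section 5 we treat a single block and deterministic methods. For $p=1$ and every geometry, the complexity lies between the length of a cutting game and its square root, up to logarithms (Theorem \ref{thm3}). The lower bound extends to all $p$.

\item We deduce that a Banach space admits a deterministic dimension-free rate with exponent larger than $p-1$ if and only if it is superreflexive (Theorem \ref{thm4}). For $p=1$, the optimal rate is therefore either polynomial or no better than $1/\ln^2k$.
\end{itemize}

\section{Martingale Contracting PPA}
Fix $k\ge1$ and write $\varrho=\varrho_k(C)$. The following construction is in the spirit of Pisier's renorming \cite{Pis} and of the regularizers in \cite{SST}. We need uniform convexity only at the scale $\varrho$.

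\begin{lemma}\label{L1}
There is a lower semicontinuous convex function $h:C\to[0,k\varrho^2]$ such that
\begin{equation}\label{mid}
\tfrac12h(x)+\tfrac12h(y)-h\big(\tfrac{x+y}2\big)\ge\tfrac14\|x-y\|^2-\varrho^2,\qquad x,y\in C.
\end{equation}
\end{lemma}
\begin{proof}
Let $V_j(x)$ be the supremum of $\EE\sum_{t=1}^j\|u_t-u_{t-1}\|^2$ over the martingales in $C$ with $\EE u_0=x$. Mixing martingales shows that $V_j$ is concave. Also $0=V_0\le V_j\le k\varrho^2$ for $j\le k$.

Take two $j$-step martingales with means $x$ and $y$. Start at $z=(x+y)/2$, toss a fair coin, jump to the initial value of the selected martingale, and follow it. By Jensen's inequality the first step has mean square at least $\|x-y\|^2/4$. Hence
\[
V_{j+1}(z)\ge\tfrac14\|x-y\|^2+\tfrac12V_j(x)+\tfrac12V_j(y).
\]
Average over $j=0,\dots,k-1$ and use $V_k(z)/k\le\varrho^2$. This gives \eqref{mid} for the convex function $k\varrho^2-\frac1k\sum_{j<k}V_j$. Let $h$ be its lower semicontinuous hull. The values of $h$ are limits along segments from a fixed relative interior point of $C$, so \eqref{mid} is preserved. \qed
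\end{proof}

Set $h=+\infty$ outside $C$ and define
\[
\beta(u,\zeta):=h(u)+h^*(\zeta)-\langle\zeta,u\rangle\ge0 .
\]
Let $\zeta\in\partial h(z)$. Combining \eqref{mid} with the subgradient inequality at $(u+z)/2$ gives, for $u\in C$,
\begin{equation}\label{sc}
\beta(u,\zeta)=h(u)-h(z)-\langle\zeta,u-z\rangle\ge\tfrac12\|u-z\|^2-2\varrho^2 .
\end{equation}
Taking conjugates, we get for every $e\in E^*$
\begin{equation}\label{sm}
h^*(\zeta+e)\le h^*(\zeta)+\langle e,z\rangle+\tfrac12\|e\|_*^2+2\varrho^2 .
\end{equation}

We replace the second equation in \eqref{CPPA} by $0\in A_{i+1}T(x_{i+1})+\partial h(v_{i+1})$, and solve it approximately with Taylor models.

\begin{framed}
\noindent{\bf Martingale Contracting PPA.}

\noindent Given $x_0\in C$, put $A_i=\alpha i^p$ with $\alpha=p!/((10p)^pL\varrho^{p-1})$. For $i=0,\dots,k-1$, set
\[
\tau_i=1-\frac{A_i}{A_{i+1}},\quad G_i(v)=A_{i+1}T\big((1-\tau_i)x_i+\tau_iv\big),\quad \zeta=-A_iT(x_i),
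\]
and repeat the following steps.
\begin{enumerate}
\item Choose $z\in\partial h^*(\zeta)$. With one oracle call, form the Taylor polynomial $Q$ of $G_i$ of degree $p-1$ at $z$.
\item Find $v\in C$, $\xi\in\partial h(v)$ and $\mu\in E^*$ such that
\[
Q(v)+\xi+\mu=0,\qquad\|v-z\|\le10\varrho,\qquad\langle\mu,v-z\rangle=10\varrho\|\mu\|_* .
\]
\item If $\|\mu\|_*\le\varrho$, set $v_{i+1}=v$ and $x_{i+1}=(1-\tau_i)x_i+\tau_iv$, and go to the next $i$. Otherwise make the \emph{null step} $\zeta\leftarrow\zeta+3\varrho\,\mu/\|\mu\|_*$.
\end{enumerate}
\end{framed}

The potential function is the regularized gap
\[
\varTheta_i:=\max_{u\in C}\{A_i\langle T(x_i),x_i-u\rangle-h(u)\}.
\]
Such gap functions go back to Fukushima \cite{Fuk}. The decrease of a gap along a contracted Newton step appears in \cite{MD}; see also \cite{DN23}. The use of a fixed schedule with an amortized inner loop follows \cite{KG}.

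\begin{lemma}\label{L2}
For admissible $T$, each inner loop is well defined and stops. If iteration $i$ makes $n_i$ null steps, then
\begin{equation}\label{pot}
\varTheta_{i+1}\le\varTheta_i-\tfrac52\varrho^2n_i+4\varrho^2 .
\end{equation}
\end{lemma}
\begin{proof}
Write $G=G_i$ and $\zeta^0=-A_iT(x_i)$. Apply Lemma \ref{A1} to $Q$ on the intersection of $C$ with the ball of radius $10\varrho$ about $z$. Since $z\in\operatorname{dom}h$ is interior to this ball, the subdifferential sum rule gives $v,\xi,\mu$ as in Step 2. Since $\tau_i\le p/(i+1)$, Taylor's formula gives
\begin{equation}\label{tay}
\|G(v)-Q(v)\|_*\le A_{i+1}\tau_i^pL(10\varrho)^p/p!\le\varrho .
\end{equation}

Call $v'$ \emph{good} if $\|G(v')+\xi'\|_*\le2\varrho$ for some $\xi'\in\partial h(v')$. A good point exists, by Lemma \ref{A1} applied to $G$ on $C$. An accepted point is good by \eqref{tay}.

Let $v'$ be any good point, and consider a null step. Using \eqref{tay}, the monotonicity of $G$, and \eqref{sc} twice, we obtain
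\[
\langle\mu,v'-v\rangle=\langle Q(v)+\xi,v-v'\rangle\ge\|v-v'\|^2-4\varrho^2-3\varrho\|v-v'\|\ge-7\varrho^2 .
\]
As $\|\mu\|_*>\varrho$, it follows that $\langle\mu,v'-z\rangle\ge3\varrho\|\mu\|_*$. By \eqref{sm}, the null step decreases $\beta(v',\zeta)$ by at least $(9-\frac92-2)\varrho^2=\frac52\varrho^2$. So the loop stops. Taking $v'=v_{i+1}$, we get
\begin{equation}\label{null}
\tfrac52\varrho^2n_i\le\beta(v_{i+1},\zeta^0).
\end{equation}

Now let $v=v_{i+1}$, with its subgradient $\xi$. For $u\in C$, \eqref{sc} yields
\[
\langle G(v),v-u\rangle+h(v)-h(u)=\langle G(v)+\xi,v-u\rangle-\beta(u,\xi)\le4\varrho^2 .
\]
Moreover $A_{i+1}(x_{i+1}-v)=A_i(x_i-v)$ and $x_i-v=(x_i-x_{i+1})/\tau_i$. Hence, by monotonicity,
\[
\begin{aligned}
\varTheta_{i+1}&\le A_i\langle T(x_{i+1}),x_i-v\rangle-h(v)+4\varrho^2\\
&\le A_i\langle T(x_i),x_i-v\rangle-h(v)+4\varrho^2=\varTheta_i-\beta(v,\zeta^0)+4\varrho^2 .
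\end{aligned}
\]
Together with \eqref{null}, this is \eqref{pot}. \qed
\end{proof}

\begin{theorem}\label{thm1}
For every admissible $T$, the Martingale Contracting PPA makes at most $4k$ oracle calls, and
\[
\SGap(x_k)\le\frac{5(10p)^p}{p!}\,L\,k^{1-p}\varrho_k(C)^{p+1}.
\]
Consequently $\mathcal E_k(C)\le c_p'Lk^{1-p}\varrho_k(C)^{p+1}$ for $k\ge4$.
\end{theorem}
\begin{proof}
We have $\varTheta_0\le0$ and $\varTheta_k\ge-h(x_k)\ge-k\varrho^2$. Summing \eqref{pot} gives $\sum_in_i\le2k$ and $\varTheta_k\le4k\varrho^2$. Iteration $i$ uses at most $n_i+2$ calls. Finally,
\[
A_k\SGap(x_k)\le\varTheta_k+\max_Ch\le5k\varrho^2 .
\]
For the last claim, run the method with $k'=\lfloor k/4\rfloor\ge k/8$ and use $\varrho_{k'}^2\le8\varrho_k^2$. \qed
\end{proof}

\begin{rem}
Any function $h$ with the properties in Lemma \ref{L1}, for any value of $\varrho>0$, can be used. In standard geometries one can take a multiple of the usual prox function. We make no claim about the arithmetic cost of Steps 1 and 2 in general.
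\end{rem}

\section{Hard operators from flat systems}
The classical hard function of Nemirovski and Yudin \cite{NY} is a maximum of $N$ affine functions, shifted so that each one hides the later ones. Smoothing it while keeping this property, as in \cite{GN}, gives a gradient whose Lipschitz constant is of order at least $N$. A monotone operator may have a skew part, and this lets us lower the constant to $O(\ln^2N)$. Let $\Delta_n$ be the probability simplex in $\mathbb R^n$.

\begin{lemma}\label{L3}
For $N\ge2$ there are a number $\Lambda_p\le c_p'N^{p-1}(\ln N)^{a_p}$ and monotone $C^p$ maps $P_n:\mathbb R^n\to\Delta_n$, $1\le n\le N$, with the following properties.
\begin{itemize}
\item[\textnormal{(1)}] As a map from $\ell_\infty^n$ to $\ell_1^n$, $P_n$ satisfies $\|\nabla^pP_n\|\le\Lambda_p$. If $p=1$, then also
\[
\langle P_n(w)-P_n(w'),w-w'\rangle\ge\|P_n(w)-P_n(w')\|_1^2/\Lambda_1 .
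\]
\item[\textnormal{(2)}] $\langle P_n(w),w\rangle\ge\max_jw_j-7$.
\item[\textnormal{(3)}] If $t<n$ and $w_j<w_t-1/N$ for all $j>t$, then
\[
P_n(w)=(P_t(w_1,\dots,w_t),0,\dots,0).
\]
\end{itemize}
\end{lemma}
The proof is in Appendix \ref{ApB}. We now compose these maps with linear functionals.

Fix $k\ge2$, $N=k+1$, $\bar x\in C$ and $\gamma>0$, and put $r=\gamma/100$. Given $g_1,\dots,g_n\in E^*$, define
\begin{equation}\label{Tn}
\begin{aligned}
w_j(x)&=\frac{\langle g_j,x-\bar x\rangle}{r}-\frac{4j}N,\\
T_n(x)&=\frac{Lr^p}{\Lambda_p}\sum_{j=1}^n\big[P_n(w_1(x),\dots,w_n(x))\big]_j\,g_j .
\end{aligned}
\end{equation}
In a \emph{simulated run} of a method, the $s$th query $x_s$ is answered with the value and derivatives of $T_s$. The output is $x_N$. We say that $g_1,\dots,g_N$ and $u\in C$ form a \emph{flat system of margin $\gamma$} for this run if, for all $1\le s\le t\le N$,
\begin{equation}\label{flat}
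\|g_t\|_*\le1,\qquad\langle g_t,\bar x-u\rangle\ge\gamma,\qquad|\langle g_t,x_s-\bar x\rangle|\le\frac{\gamma}{100N}.
\end{equation}

\begin{lemma}\label{L4}
Given a flat system of margin $\gamma$, there is an admissible operator $T$ that produces the answers of the simulated run and satisfies
\[
\Gap(x_N)\ge c_pLk^{1-p}\gamma^{p+1}(\ln k)^{-a_p}.
\]
The operator depends only on $g_1,\dots,g_N$, $u$, $\bar x$ and $\gamma$. For $p=1$ it is $(1/L)$-cocoercive.
\end{lemma}
\begin{proof}
Scale $g_N$ down so that $\langle g_N,\bar x-u\rangle=\gamma$. This preserves \eqref{flat} and changes no answer. Let $T=T_N$.

The map $w$ is affine and $(1/r)$-Lipschitz into $\ell_\infty^N$. The map $\pi\mapsto\sum_j\pi_jg_j$ has norm at most one on $\ell_1^N$. So admissibility and cocoercivity follow from Lemma \ref{L3}(1) and the monotonicity of $P_N$.

For $j>s$, \eqref{flat} gives $w_j(x_s)\le w_s(x_s)-2/N$. By Lemma \ref{L3}(3), $T=T_s$ in a neighborhood of $x_s$. Thus $T$ produces the simulated answers.

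Let $y=(x_N+u)/2$. Then $w_N(y)\ge-55$, while $w_j(u)\le-100$ for every $j$. By Lemma \ref{L3}(2),
\[
\begin{aligned}
\Gap(x_N)\ge\langle T(y),y-u\rangle&=\frac{Lr^{p+1}}{\Lambda_p}\langle P_N(w(y)),w(y)-w(u)\rangle\\
&\ge\frac{38Lr^{p+1}}{\Lambda_p}.
\end{aligned}
\]
The bound on $\Lambda_p$ completes the proof. \qed
\end{proof}

\section{Optimality for multi-block problems}
Equip $E^M$ with the norm and pairing
\[
\|x\|^2=\frac1M\sum_{i=1}^M\|x^i\|^2,\qquad\langle g,x\rangle=\frac1M\sum_{i=1}^M\langle g^i,x^i\rangle .
\]
The dual norm is then given by $\|g\|_*^2=\frac1M\sum_i\|g^i\|_*^2$. We consider \eqref{P} on $C^M$, where the operator may couple the blocks in any way.

\begin{theorem}\label{thm2}
Let $C$ be any compact convex set of positive diameter in any finite-dimensional normed space. For $p\ge1$, $k\ge4$ and $M\ge ck^5$,
\[
\frac{c_p}{(\ln k)^{a_p}}\,Lk^{1-p}\varrho_k(C)^{p+1}\le\mathcal E_k^{\rm ran}(C^M)\le\mathcal E_k(C^M)\le c_p'\,Lk^{1-p}\varrho_k(C)^{p+1}.
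\]
For $p=1$, the lower bound already holds for $(1/L)$-cocoercive operators.
\end{theorem}
\begin{proof}
Each block of a martingale in $C^M$ is a martingale in $C$. Hence $\varrho_k(C^M)\le\varrho_k(C)$, and Theorem \ref{thm1} gives the upper bound. For the lower bound, put $N=k+1$.

\noindent\emph{Step 1: a martingale with equal increments.}
Choose an $N$-step martingale $\tilde u$ in $C$ with $\EE\sum_t\|\tilde u_t-\tilde u_{t-1}\|^2\ge N\varrho_N^2/2$. Extend it as a constant for $t<0$ and for $t>N$. Let $\theta$ be independent of it and uniform on $\{1-N,\dots,N-1\}$. Put $u_t=\tilde u_{t+\theta}$ for $0\le t\le N$.

This is a martingale for the filtration $\mathcal F_t$ generated by $\theta,u_0,\dots,u_t$. Its increments $d_t$ have a common second moment $\sigma^2=\EE\|d_t\|^2$, and
\begin{equation}\label{sig}
\sigma^2\ge\varrho_N^2/4\ge\varrho_k^2/8,\qquad\sigma^2\ge D^2/(16N).
\end{equation}

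\noindent\emph{Step 2: the functionals.}
Choose $\phi_t\in E^*$, as a function of $d_t$, with $\|\phi_t\|_*=\|d_t\|$ and $\langle\phi_t,d_t\rangle=\|d_t\|^2$. Let $\xi_t=\phi_t-\EE[\phi_t\mid\mathcal F_{t-1}]$, and fix $x^\circ\in C$. Then
\[
\|\xi_t\|_*\le2D,\qquad\EE\|\xi_t\|_*^2\le4\sigma^2,\qquad\EE\langle\xi_t,u_N-x^\circ\rangle=\EE\langle\phi_t,d_t\rangle=\sigma^2 .
\]
Take $M$ independent copies of the whole construction, and set
\[
g_t=-\frac1{4\sigma}(\xi_t^1,\dots,\xi_t^M),\quad u=(u_N^1,\dots,u_N^M),\quad\bar x=(x^\circ,\dots,x^\circ),\quad\gamma=\frac\sigma8 .
\]

\noindent\emph{Step 3: flatness.}
Fix a method and its random seed, and consider the simulated run with these $g_t$. Hiding random directions from a randomized method is a standard device; see, e.g., \cite{DG}. The point $x_s$ depends only on $g_1,\dots,g_{s-1}$. We check the three conditions in \eqref{flat}.
\begin{itemize}
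\item $\|g_t\|_*^2$ is an average of $M$ independent terms. Its mean is at most $1/4$ and its variance is at most $D^2/(16\sigma^2M)$.
\item $\langle g_t,\bar x-u\rangle$ has mean $2\gamma$ and variance at most $D^2/(4M)$.
\item Let $s\le t$. Given all the copies up to time $t-1$, the point $x_s$ is fixed, and $\xi_t^1,\dots,\xi_t^M$ are independent and centered. Hence $\EE\langle g_t,x_s-\bar x\rangle^2\le D^2/(4M)$.
\end{itemize}
By Chebyshev's inequality, a union bound and \eqref{sig}, the probability that \eqref{flat} fails is at most $c'N^4D^2/(\sigma^2M)\le16c'N^5/M$. This is at most $1/4$ when $M\ge ck^5$.

Now average over the seed. Some realization of $(g_1,\dots,g_N,u)$ satisfies \eqref{flat} with probability at least $3/4$ over the seed. The operator that Lemma \ref{L4} assigns to this realization does not depend on the seed. Since $\Gap\ge0$, Lemma \ref{L4} and \eqref{sig} give the lower bound. \qed
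\end{proof}

\begin{rem}
For a Euclidean unit ball, $\varrho_k^2\asymp1/k$, and Theorem \ref{thm1} recovers the rate $k^{-(3p-1)/2}$.

For the simplex $\Delta_n$, $n\ge2$, with the $\ell_1$ norm, $\varrho_k^2\asymp\min\{1,(\ln n)/k\}$. The upper estimate follows from Pinsker's inequality. The lower estimate follows by repeatedly passing to the uniform distribution on a random half of the support. So on a product of at least $ck^5$ simplices, the optimal gap is
\[
Lk^{1-p}\min\{1,(\ln n)/k\}^{(p+1)/2},
\]
up to factors that do not depend on $n$ and are logarithmic in $k$.
\end{rem}

\section{A single block and superreflexivity}
Theorem \ref{thm2} cannot hold for every $C$ with $M=1$: on an interval, bisection converges geometrically. For a single block we use the following \emph{cutting game} with margin $\gamma\in(0,D]$. In round $i$, a player chooses $y_i\in E$, and an adversary answers with $f_i\in E^*$, $\|f_i\|_*\le1$. Let
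\[
U_i=\{u\in C:\ \langle f_j,y_j-u\rangle\ge\gamma\ \text{ for all }j\le i\}.
\]
Let $\kappa(\gamma)$ be the largest number of rounds for which the adversary can keep $U_i$ nonempty against every player. The adversary is free to use cuts that come from no monotone operator.

\begin{theorem}\label{thm3}
For every $C$, every norm and every $\gamma\in(0,D]$, the following hold.
\begin{itemize}
\item[\textnormal{(1)}] If $p=1$ and $k\ge2\kappa(\gamma)+2$, then $\mathcal E_k(C)\le9L\gamma^2$.
\item[\textnormal{(2)}] If $p\ge1$, $k\ge2$ and $c\,k^2\ln(kD/\gamma)\le\kappa(\gamma)$, then
\[
\mathcal E_k(C)\ge c_pLk^{1-p}\gamma^{p+1}(\ln k)^{-a_p}.
\]
For $p=1$, this already holds for $(1/L)$-cocoercive operators.
\end{itemize}
\end{theorem}
\begin{proof}
\noindent Proof of (1). Games of finite length are determined, so the player has a strategy that empties $U_i$ within $\kappa(\gamma)+1$ rounds. We answer its moves with extragradient cuts, as in \cite{SS}. Put $\varepsilon=9L\gamma^2$.

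If a move $y$ has distance at least $\gamma$ from $C$, answer with a separating functional. This removes no point of $C$ and needs no call.

Otherwise choose $z\in C$ with $\|y-z\|\le\gamma$. Let $v$ minimize $\langle T(z),\cdot\rangle+L\|\cdot-z\|^2$ over $C$, and put $\delta=\|v-z\|$. There is $\phi\in E^*$ with
\[
\|\phi\|_*=\delta,\qquad\langle\phi,v-z\rangle=\delta^2,\qquad-T(z)-2L\phi\in\mathcal N_C(v).
\]
Let $g=T(v)-T(z)-2L\phi$. Then $\|g\|_*\le3L\delta$ and $\langle g,z-v\rangle\ge L\delta^2$. Also $\langle g,v-u\rangle\ge\langle T(v),v-u\rangle$ for all $u\in C$.

If $g=0$, then $v$ solves \eqref{P}. Otherwise answer with $f=g/\|g\|_*$. Every $u\in C$ with $\langle T(v),v-u\rangle>\varepsilon$ satisfies
\[
\langle g,z-u\rangle>\varepsilon+L\delta^2\ge6L\gamma\delta\ge2\gamma\|g\|_* ,
\]
so it survives this cut.

Each round uses at most two calls. When the game ends, no $u\in C$ satisfies $\langle T(v_i),v_i-u\rangle>\varepsilon$ for all the computed points $v_i$. By the minimax theorem, there are convex weights $\lambda_i$ with $\sum_i\lambda_i\langle T(v_i),v_i-u\rangle\le\varepsilon$ on $C$. Monotonicity then gives $\Gap(\sum_i\lambda_iv_i)\le\varepsilon$.

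\noindent Proof of (2). Fix a deterministic method, a point $\bar x\in C$ and an optimal strategy of the adversary. Put $N=k+1$ and $R=200ND^2/\gamma$. We construct a flat system of margin $\gamma/2$ during the simulated run, using one play of the cutting game divided into $N$ stages. Each stage produces an accuracy certificate in the sense of \cite{NOR}.

Stage $t$ begins when $x_t$ is known. Let
\[
F=\operatorname{span}\{x_s-\bar x:s\le t\},\qquad W_0=\bar x+\{e\in F:\|e\|\le R\}.
\]
In the $i$th round of the stage, play the centroid $y_i$ of $W_{i-1}$ and receive $f_i$. Set
\[
\ell_i(y)=\langle f_i,y-y_i\rangle,\qquad W_i=\{y\in W_{i-1}:\ell_i(y)\le0\}.
\]
End the stage when $f_i$ vanishes on $F$, or after $\lceil3N\ln(4R/\gamma)\rceil$ rounds.

We claim that no $y\in W_0$ then satisfies $\ell_i(y)\le-\gamma/2$ for all $i$. This is clear if some $f_i$ vanishes on $F$. Otherwise, such a point would give $y+\frac\gamma{4R}(W_0-y)\subset W_i$ for all $i$. This set has relative volume at least $(\gamma/4R)^N$ in $W_0$, which contradicts Lemma \ref{A2}.

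By the minimax theorem, some convex combination $\ell=\sum_i\lambda_i\ell_i$ is at least $-\gamma/2$ on $W_0$. Let $g_t=\sum_i\lambda_if_i$, so that $\|g_t\|_*\le1$. If $t<N$, answer $x_t$ with $T_t$ and continue.

The $N$ stages use at most $ck^2\ln(kD/\gamma)\le\kappa(\gamma)$ rounds. So some $u\in C$ survives all cuts. In every stage $\ell(u)\le-\gamma$. Comparing this with the minimum of $\ell$ on $W_0$ gives
\[
\frac\gamma2+R\,\|g_t|_F\|\le\langle g_t,\bar x-u\rangle\le D .
\]
Hence $|\langle g_t,x_s-\bar x\rangle|\le D^2/R=\gamma/(200N)$ for $s\le t$. This is \eqref{flat} with margin $\gamma/2$, and Lemma \ref{L4} applies. \qed
\end{proof}

For a Banach space $X$, put $L=1$ and define the dimension-free error
\[
\mathcal E_k[X]:=\sup\{\mathcal E_k(B_E):\ E\subset X\text{ a nonzero finite-dimensional subspace}\},
\]
where $B_E$ is the unit ball of $E$. Recall that $X$ is superreflexive exactly when it has an equivalent uniformly convex norm.

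\begin{theorem}\label{thm4}
Let $X$ be a Banach space, $p\ge1$ and $k\ge4$.
\begin{itemize}
\item[\textnormal{(1)}] If $X$ is superreflexive, there are $q\in[2,\infty)$ and $K$, independent of $k$, such that $\mathcal E_k[X]\le Kk^{1-p-(p+1)/q}$.
\item[\textnormal{(2)}] If $X$ is not superreflexive, then $c_pk^{1-p}(\ln k)^{-a_p}\le\mathcal E_k[X]\le c_p'k^{1-p}$.
\end{itemize}
In particular, for $p=1$ the following are equivalent: $X$ is superreflexive; $\mathcal E_k[X]=O(k^{-\epsilon})$ for some $\epsilon>0$; $\mathcal E_k[X]=o(1/\ln^2k)$. This equivalence is unchanged if only $1$-cocoercive operators are allowed.
\end{theorem}
\begin{proof}
\noindent Proof of (1). Lemma \ref{A3}(1) and H\"older's inequality give $\varrho_k(B_E)=O(k^{-1/q})$, uniformly in $E$. Apply Theorem \ref{thm1}.

\noindent Proof of (2). The upper bound is Theorem \ref{thm1} with $\varrho_k\le2$. For the lower bound, take $e_j$ and $f_i$ from Lemma \ref{A3}(2) with $n=2^m$, and let $E=\operatorname{span}\{e_j\}$.

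The adversary maintains an interval of indices $j$, initially $\{1,\dots,n\}$. Let $i$ be the first index of its upper half, and let $y$ be the player's move.
\begin{itemize}
\item If $\langle f_i,y\rangle\ge1/4$, the adversary answers $f_i$ and keeps the lower half.
\item Otherwise it answers $-f_i$ and keeps the upper half.
\end{itemize}
In both cases, every retained $e_j$ survives the cut with margin $1/4$. Thus $\kappa(1/4)\ge m$ for $B_E$. Choose $m\ge ck^2\ln(8k)$ and apply Theorem \ref{thm3}(2). \qed
\end{proof}

\begin{rem}
There are nonreflexive spaces of type $2$ \cite{Jam78}. They do not contain $\ell_1^n$ or $\ell_\infty^n$ uniformly. So Theorem \ref{thm4}(2) cannot be obtained by embedding hard problems on simplices or cubes.
\end{rem}

\section{Conclusion}
With a prox function built from martingales, the Contracting PPA attains the gap $O(Lk^{1-p}\varrho_k^{p+1})$ in every finite-dimensional geometry. For problems with at least $ck^5$ blocks, no method improves this by more than a power of $\ln k$. For a single block and $p=1$, the cutting game determines the deterministic complexity up to a square and logarithms. Superreflexivity is the exact condition for a deterministic dimension-free polynomial rate.

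Two gaps remain. We have not removed the logarithmic factor in Theorem \ref{thm2}. We also do not know whether the square in Theorem \ref{thm3} is necessary, so the exact single-block exponent of a general superreflexive space is left open.

\appendix

\section{Some auxiliary results}

\begin{lemma}\label{A1}
Let $K\subset E$ be nonempty, compact and convex. Let $h:K\to\mathbb R$ be convex and lower semicontinuous, and let $Q:K\to E^*$ be continuous. Then some $v\in K$ satisfies $\langle Q(v),v-u\rangle+h(v)-h(u)\le0$ for all $u\in K$.
\end{lemma}
\begin{proof}
The left side is lower semicontinuous in $v$, concave in $u$, and zero for $u=v$. Apply Ky Fan's inequality \cite{Fan}. \qed
\end{proof}

\begin{lemma}{\rm(\cite{Gru})}\label{A2}
A closed halfspace whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume.
\end{lemma}

\begin{lemma}\label{A3}
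Let $X$ be a Banach space.
\begin{itemize}
\item[\textnormal{(1)}] {\rm(\cite{Pis})} If $X$ is superreflexive, there are $q\in[2,\infty)$ and $K$ such that $\sum_{t=1}^k\EE\|u_t-u_{t-1}\|^q\le K\,\EE\|u_k\|^q$ for every finite $X$-valued martingale.
\item[\textnormal{(2)}] {\rm(\cite{Jam72})} If $X$ is not superreflexive, then for every $n$ there are $e_1,\dots,e_n$ in the unit ball of $X$ and $f_1,\dots,f_n$ in the unit ball of $X^*$ such that $\langle f_i,e_j\rangle=1/2$ for $i\le j$, and $\langle f_i,e_j\rangle=0$ for $i>j$.
\end{itemize}
\end{lemma}

\section{Proof of Lemma \ref{L3}}\label{ApB}
\begin{proof}
Put $\eta=1/N$ and $m=p+\lceil2\ln N\rceil$. For $\pi\in\Delta_n$, define $b_j=\eta+\sum_{i\ge j}\pi_i$ and
\[
B_j(\pi)=b_j\pi_j^{1/m}-\frac m{m+1}\sum_{i\le j}\pi_i^{1+1/m}+2\sum_i\sgn(j-i)\pi_i .
\]
We will take $P_n$ to be the inverse of $B+\mathcal N_{\Delta_n}$.

\noindent\emph{Step 1: definition and monotonicity.}
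Write $z_j=\pi_j^{1/m}\in[0,1]$. Since $\pi_j=b_j-b_{j+1}$, with $b_{n+1}=\eta$, we have
\[
\sum_j\frac{\pi_j}{b_j}\le\sum_j\ln\frac{b_j}{b_{j+1}}=\ln(N+1).
\]
If $z_j\ge1/e$, then $z_j^{m-p}\le e^p\pi_j$. Otherwise $z_j^{m-p}\le N^{-2}$. Therefore
\begin{equation}\label{key}
m\sum_j\frac{z_j^{m-p}}{b_j}\le\Lambda:=m\big(1+e^p\ln(N+1)\big)\le c_p'\ln^2N .
\end{equation}
When all $\pi_j>0$, the Jacobian of $B$ is $\operatorname{diag}\big(b_j/(mz_j^{m-1})\big)+S$, where $S$ is the skew matrix with
\begin{equation}\label{S}
S_{ji}=z_j-2=-S_{ij}\qquad(j<i).
\end{equation}
By the Cauchy--Schwarz inequality and \eqref{key}, its quadratic form is at least $\|\cdot\|_1^2/\Lambda$. Integration and continuity give
\begin{equation}\label{strong}
\langle B(\pi)-B(\pi'),\pi-\pi'\rangle\ge\|\pi-\pi'\|_1^2/\Lambda,\qquad\pi,\pi'\in\Delta_n .
\end{equation}
By Lemma \ref{A1} and \eqref{strong}, for each $w\in\mathbb R^n$ there are unique $\pi\in\Delta_n$ and $\nu\in\mathbb R$ such that
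\begin{equation}\label{KKT}
w_j\le B_j(\pi)+\nu\ \text{ for all }j,\quad\text{with equality if }\pi_j>0 .
\end{equation}
Set $P_n(w)=\pi$. By \eqref{strong}, $P_n$ is $(1/\Lambda)$-cocoercive. In particular, it is monotone and $\Lambda$-Lipschitz. For $p=1$ we take $\Lambda_1=\Lambda$.

\noindent\emph{Step 2: properties (2) and (3).}
We have $-3\le B_j\le4$. So \eqref{KKT} gives $\max_jw_j\le\nu+4$ and $\langle\pi,w\rangle\ge\nu-3$, which is (2).

For (3), let $j$ be the last index with $\pi_j>0$, and suppose that $j>t$. Put $s=\sum_{i=t}^j\pi_i$, so that $b_t=\eta+s$. Estimating the three terms of $B$ separately, we get
\[
w_j-w_t\ge B_j(\pi)-B_t(\pi)\ge-(\eta+s)-s+2s=-\eta .
\]
This contradicts the hypothesis of (3). So $\pi$ is supported on $\{1,\dots,t\}$. Its restriction satisfies \eqref{KKT} in dimension $t$, and uniqueness gives (3).

\noindent\emph{Step 3: smoothness.}
Let $\psi(z)=(z_+)^m$ and $\chi(z)=\frac m{m+1}(z_+)^{m+1}$. Both are $C^p$, and $\chi'(z)=z\psi'(z)$. We now allow $z_j\le0$ to represent the slack in \eqref{KKT}. With $\pi_j=\psi(z_j)$, condition \eqref{KKT} becomes the system
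\begin{equation}\label{sys}
w_j=\nu+b_jz_j-\sum_{i\le j}\chi(z_i)+2\sum_i\sgn(j-i)\pi_i,\qquad\sum_j\pi_j=1 .
\end{equation}
It has exactly one solution $(z,\nu)$ for each $w$.

Let $I=\{j:z_j>0\}$. Linearize \eqref{sys} in the direction $(\dot z,\dot\nu)$, and put $y_j=\psi'(z_j)\dot z_j$, which vanishes outside $I$. The equations indexed by $I$, together with the last equation, take the form
\begin{equation}\label{lin}
\dot\nu+b_j\dot z_j+(Sy)_j=r_j\quad(j\in I),\qquad\sum_{j\in I}y_j=r_0 .
\end{equation}
Here $S$ is given by \eqref{S} on $I\times I$, and its entries are at most $2$ in absolute value. Let $\omega$ be the largest of $|r_0|$ and $|r_j|$, $j\in I$.

Multiply the $j$th equation by $\pi_j$ and sum. Since $b_j\pi_j|\dot z_j|\le|y_j|$, we get $|\dot\nu|\le\omega+3\|y\|_1$. Next multiply it by $y_j$ and sum. By skew symmetry, the Cauchy--Schwarz inequality and \eqref{key},
\[
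\frac{\|y\|_1^2}\Lambda\le\sum_{j\in I}b_j\psi'(z_j)\dot z_j^2\le\omega\|y\|_1+\omega|\dot\nu|\le4\omega\|y\|_1+\omega^2 .
\]
Consequently
\begin{equation}\label{est}
\|y\|_1\le5\Lambda\omega,\qquad b_j|\dot z_j|\le27\Lambda\omega\quad(j\in I).
\end{equation}
If the right side of the full linearized system is zero, then $y$, $\dot\nu$ and $\dot z_j$, $j\in I$, all vanish. The remaining equations then give $b_j\dot z_j=0$ for $j\notin I$. So the linearization is invertible. By the implicit function theorem and uniqueness, $z$, $\nu$ and $P_n$ are $C^p$ functions of $w$.

\noindent\emph{Step 4: derivative bounds.}
Fix $w$ and a direction of $\ell_\infty$ norm at most one. A superscript $(l)$ denotes the $l$th derivative at $w$ in this direction. The symbol $\lesssim$ hides a factor $c_p'(\ln N)^{a_p}$. We prove by induction on $l=1,\dots,p$ that
\begin{equation}\label{ind}
\|\pi^{(l)}\|_1\lesssim\eta^{1-l},\qquad b_j|z_j^{(l)}|\lesssim\eta^{1-l}\quad(j\in I).
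\end{equation}
For $l=1$, this is \eqref{est} with $\omega\le1$. Let $l\ge2$ and put $y_j=\psi'(z_j)z_j^{(l)}$. The chain rule gives
\[
\pi_j^{(l)}=y_j+\varepsilon_j,\qquad\chi(z_j)^{(l)}=z_jy_j+\varepsilon_j' ,
\]
where the remainders vanish outside $I$. For $j\in I$, each remainder is a sum of at most $c_p'$ terms bounded by
\[
(m+1)^pz_j^{m-p}\prod_{i=1}^d|z_j^{(l_i)}|,\qquad d\ge2,\quad l_i\ge1,\quad\sum_il_i=l .
\]
By the induction hypothesis and $b_j\ge\eta$, the product is $\lesssim\eta^{d-l}b_j^{-d}\le\eta^{1-l}/b_j$. So \eqref{key} gives $\|\varepsilon\|_1+\|\varepsilon'\|_1\lesssim\eta^{1-l}$.

The mixed terms in $(b_jz_j)^{(l)}$ satisfy, for $0<i<l$ and $j\in I$,
\[
|b_j^{(i)}z_j^{(l-i)}|\le\|\pi^{(i)}\|_1\,|z_j^{(l-i)}|\lesssim\eta^{2-l}/b_j\le\eta^{1-l}.
\]
Differentiating \eqref{sys} $l$ times therefore shows that $(z^{(l)},\nu^{(l)})$ solves \eqref{lin} with $\omega\lesssim\eta^{1-l}$. Now \eqref{est} gives \eqref{ind}.

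Finally, polarization bounds $\|\nabla^pP_n\|$ by $p^p/p!$ times the supremum of $\|\pi^{(p)}\|_1$ over all such directions. This proves (1). \qed
\end{proof}

\end{document}
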